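# A critical coupling for run-away firing in asynchronous integrate-and-fire networks of large in-degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations of sparse networks of leaky integrate-and-fire neurons suggest that, at strong coupling, only the refractory period $\tau_{rp}$ limits the firing rate, even when inhibition dominates. The classical Poisson mean field theory misses this effect. Here we prove it in the exact stationary mean field theory, whose unknown is the whole law of a spike train. We fix the synaptic strengths $J$ and $-gJ$ and a suprathreshold drive, and take the in-degree $C=C_E+C_I$ large. For neurons reset by subtraction, with $J<(V_{th}-V_r)/2$, the critical coupling is

$$J_D=(V_{th}-V_r)\,\frac{gC_I-C_E}{gC}.$$

Above $J_D$, every asynchronous state has a rate of order $1/\tau_{rp}$ as $\tau_{rp}\to0$. Below $J_D$, for all sufficiently small $\tau_{rp}$, there is a state with a rate of order $(\log C)/C$. As $C\to\infty$, its spikes group into bursts of geometric size, with an explicit Fano factor that diverges as $(J_D-J)^{-1/2}$. For neurons reset to a fixed potential, we prove both regimes on explicit ranges of $J$, separated by a gap around $J_D$. The stability of the states is not addressed.

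## Author Summary

In a recurrent network, the spike trains that a neuron receives have the same statistics as the train that it emits. This condition is usually either simplified by assuming Poisson inputs or studied numerically. We analyze it without simplification, for neurons with many inputs. Bursts in the input produce bursts in the output, and above a critical coupling the output bursts are too large for any balance to be reached. Inhibition can then no longer keep the rate of a stationary asynchronous state bounded.

## Introduction

The sparse network of excitatory and inhibitory leaky integrate-and-fire (LIF) neurons is a standard model of cortical activity [2]. Its classical theory replaces the input of a neuron by white noise. When inhibition dominates, that theory gives at every coupling an asynchronous state whose rate stays finite without a refractory period. Simulations at strong coupling show much higher rates and bursting [3]. Whether this marks a distinct phase, and how it relates to chaos in rate networks [4], has been disputed [5–7].

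Mastrogiuseppe and Ostojic [1] proposed a criterion. Using a Gaussian theory of rate networks, they found a second critical coupling $J_D$, beyond which activity scales with its upper bound. Their LIF simulations showed the analogous behavior, a rate proportional to $1/\tau_{rp}$. They had no theory for the spiking network itself and could not locate its $J_D$. They also showed that the Gaussian approximation can predict a run-away regime where none exists. Settling the question therefore requires a self-consistent theory of the spike trains, and for leaky neurons such theories have been numerical or approximate [8–11].

Here we study the exact self-consistency equation, with no Poisson, renewal or Gaussian assumption. At large in-degree, we show that it has a low-rate bursting solution at moderate coupling, and only solutions with rate of order $1/\tau_{rp}$ at strong coupling. For reset by subtraction the two regimes meet at an explicit $J_D$, and we compute the limiting statistics of the bursting solution. For fixed reset, including the model of [1], we obtain both regimes on explicit ranges of the coupling.

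## Results

Each neuron receives $C_E=fC$ excitatory inputs of strength $J$ and $C_I=(1-f)C$ inhibitory inputs of strength $-gJ$. We assume $0<f<1$ and $g>f/(1-f)$, so that inhibition dominates. As in [1,3], there is a constant drive $\mu_0>V_{th}$.

We measure time in units of the membrane time constant $\tau_m$, and place the threshold at $0$ and the reset at $-1$. Set

$$n=\frac1\kappa=\frac{V_{th}-V_r}{J},\qquad \gamma=\frac{\mu_0-V_{th}}{V_{th}-V_r}>0,\qquad r=\frac{\tau_{rp}}{\tau_m}>0 .$$

The potential follows $\dot V=\gamma-V$, and jumps by $\kappa$ or $-g\kappa$ at input spikes. The neuron fires when $V$ reaches $0$, and then cannot fire for a time $r$. We consider three reset rules.

- **(R1)** $V$ is lowered by $1$, and integration continues during the refractory period.
- **(R2)** $V$ is set to $-1$, and integration continues.
- **(R3)** $V$ is held at $-1$ during the refractory period. This is the model of [1].

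For small $r$, a spike typically removes between $n_-$ and $n_+$ excitatory steps from the potential, where

$$(n_-,n_+)=(n,\,n),\qquad (n,\,n+1),\qquad (n-g,\,n+1)$$

for the three rules respectively. The spread comes from discarded overshoots and discarded inputs. We write $\Delta=n_+-n_-$ and $d_\pm=n_\pm/n$.

Throughout, $f,g,\gamma,n$ are fixed, $fC$ is an integer, and **we assume $n_->2$**.

### Asynchronous states

When the network size tends to infinity at fixed $C$, the ancestors of a neuron form a tree. In asynchronous activity its inputs are then independent and stationary, and transmission delays do not affect their law. This motivates the following definition.

An **asynchronous state** is a stationary law $P$ of a spike train with this property: a neuron driven by $C$ independent trains of law $P$ has a jointly stationary output of law $P$. We denote its firing rate by $\nu$.

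No ergodicity or mixing is assumed. Exactly coincident events may be processed in any order (see *Methods*). At least one asynchronous state exists for every $C$ and $r$, and each has $0<\nu\le1/r$.

### Two regimes of asynchronous activity

Define

$$n_D=\frac{g}{(1-f)g-f},\qquad J_D=\frac{V_{th}-V_r}{n_D}. \tag{1}$$

**Theorem 1 (strong coupling).** *Suppose $n_++\Delta<n_D$. There are $C_0$ and $c_0>0$ such that, for $C\ge C_0$ and $0<r\le c_0$, every asynchronous state satisfies*

$$\frac{c_0}{C^2\,r}\le\nu\le\frac1r .$$

**Theorem 2 (moderate coupling).** *Suppose $n_--\Delta/2>n_D$. There are $C_0$ and $c_1,c_2>0$ such that, for $C\ge C_0$ and $0<r\le e^{-C^2}$, there is an asynchronous state with*

$$c_1\frac{\log C}{C}\le\nu\le c_2\frac{\log C}{C}.$$

*Every sequence of these states with $C\to\infty$ has a subsequence along which the spikes form bursts. Precisely, the train on any fixed interval, conditioned to be non-empty, converges in law to $A$ spikes at a single uniformly distributed time. For some $q\in(0,1)$,*

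$$q^{d_+k}\le\mathbb P(A>k)\le q^{d_-k},\qquad k=0,1,\dots \tag{2}$$

For (R1) the two theorems meet at $J=J_D$. The table gives the ranges covered. The values of $J$ are for the parameters of [1]: $f=0.8$, $g=5$ and $V_{th}-V_r=10$ mV, so that $n_D=25$.

| Rule | A low-rate state exists | All states have rate of order $1/r$ |
|---|---|---|
| (R1) | $n>n_D$; $J<0.4$ mV | $2<n<n_D$; $0.4<J<5$ mV |
| (R2) | $n>n_D+\frac12$; $J<0.392$ mV | $2<n<n_D-2$; $0.435<J<5$ mV |
| (R3) | $n>n_D+\frac{3g+1}2$; $J<0.303$ mV | $g+2<n<n_D-g-2$; $0.556<J<1.42$ mV |

### Statistics of the bursting state

**Theorem 3.** *Consider rule (R1) with $n>n_D$. The equation*

$$f\,\sinh(z)\,\sinh\big((n+g)z\big)=(1-f)\,\sinh(gz)\,\sinh\big((n-1)z\big) \tag{3}$$

*has a unique root $z>0$. Put $q=e^{-2nz}$. As $C\to\infty$, the states of Theorem 2 have the following properties.*

1. *The limiting burst size is geometric: $\mathbb P(A>k)=q^k$.*
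2. *The Fano factor of the spike count in any fixed interval tends to $\coth(nz)$.*
3. *The rate satisfies $\nu\sim(\log C)/(\mathcal I C)$, where*
$$\mathcal I=(1-q)\int_0^\infty q^{\lfloor x\rfloor}\,\frac{1-fe^{2zx}-(1-f)e^{-2gzx}}{x}\,dx .$$

*As $n\downarrow n_D$, the limiting Fano factor diverges as*

$$\coth(nz)\sim\left(\frac{(n_D-1)(n_D+g)}{3n_D\,(n-n_D)}\right)^{1/2}.$$

**Origin of the critical coupling.** The following heuristic explains Eq. (1). At large $C$, inhibition holds the potential far below threshold. On its rare visits to threshold, the potential moves like a random walk whose steps are whole input bursts.

Suppose these bursts are large and exponentially distributed, with mean $m$. The overshoot of the walk is then exponential, with a rate $s$ given by the Cramér–Lundberg equation [12]:

$$\frac f{1-s\kappa m}+\frac{1-f}{1+gs\kappa m}=1 .$$

Its positive solution is $s\kappa m=1/n_D$. The neuron turns the overshoot into an output burst of mean size $1/s=mJ/J_D$. Large bursts therefore shrink from one neuron to the next when $J<J_D$, and grow when $J>J_D$.

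The proofs do not assume this picture. In particular, Theorem 1 also rules out low-rate states with frozen heterogeneity, periodic firing or heavy tails.

## Discussion

The criterion of [1] separates two regimes of the exact stationary theory at large in-degree. For reset by subtraction, the boundary $J_D$ does not depend on the drive or on the membrane time constant. It increases with $g$, but never exceeds $(1-f)(V_{th}-V_r)$.

### Relation to previous works

Lerchner et al. [8] solved a Gaussian self-consistent theory numerically. They found bursts at strong coupling, and attributed them to the reset lying closer to threshold than the mean potential does. That mechanism underlies the heuristic above. Dummer et al. [9] developed related iterative schemes. Ullner, Politi and Torcini [11] showed numerically that bursting persists in very large networks, and reproduced it with a renewal approximation. These works give neither a proof of the run-away regime nor a formula for its onset.

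The closest analytical result is that of Wieland et al. [10]. For perfect integrators, they found a transition in the Fano factor at a coupling of order $C^{-1/2}$. This is also the scale of the first instability in [1,3,6]. Theorem 2 shows that leaky neurons keep a low-rate state far beyond that scale, up to couplings of order one.

The self-consistency condition is a recursive distributional equation in the sense of [13]. Our proofs use size biasing [14], limits of semicontinuous functions from extreme value theory [15], and Leray–Schauder continuation.

### Limits of the analysis

The theorems concern stationary mean field states. We do not prove that these states are stable or that finite networks converge to them. Synchronous activity is not covered. Below $J_D$, the bursting state may coexist with other states.

The constant $C_0$ is not explicit. The simulations of [1], at $C=500$, diverge above about $0.8$ mV, but our asymptotic results make no prediction at a given $C$. The point $J=J_D$ remains open, as do the couplings not covered by the table.

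## Methods

Constants $c$ do not depend on $C$, on $r$, or on the running levels $x,y$. They may depend on fixed auxiliary parameters and on the sequence under study. Estimates along a sequence hold for large $C$.

### The exact mean field equation

The events of the dynamics are input spikes, output spikes and ends of refractory periods. The order of coincident events can matter in such models [16]. We process them one at a time, in any order, subject to two constraints:

- only a non-refractory neuron with $V\ge0$ can fire;
- a non-refractory neuron with $V>0$ fires before anything else happens.

Let $\Omega$ be the compact space of spike trains on $\mathbb R$ with gaps at least $r$. Let $\mathcal P$ be the compact convex set of stationary laws on $\Omega$. The *trace* of a train $N$ is

$$u(t)=\sum_{t'\in N,\ t'\le t}e^{-(t-t')} .$$

It is at most $1/(1-e^{-r})$, and its mean is the firing rate. We repeatedly use that $e^tu(t)$ is nondecreasing.

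Write $u_1,\dots,u_C$ for the input traces, with the excitatory ones first. Every solution that is bounded on $\mathbb R$ satisfies

$$-1-g\kappa\sum_{\rm inh}u_j\le V\le\gamma+\kappa\sum_{\rm exc}u_j .$$

Let $\mathcal S\subset\Omega^{C+1}$ be the set of inputs and outputs of such solutions. This set is closed. Indeed, a bounded interval contains boundedly many events, their order is constant along a subsequence, and all constraints are weak inequalities. Starting at time $-k$ and letting $k\to\infty$ shows that every input has an output.

Let $\mathcal T(P)$ be the set of output marginals of stationary laws on $\mathcal S$ with input marginal $P^{\otimes C}$. Asynchronous states are the solutions of

$$P\in\mathcal T(P).$$

The map $\mathcal T$ has closed graph and convex values. Its values are non-empty, by lifting $P^{\otimes C}$ to $\mathcal S$ and averaging over time shifts. The Kakutani–Fan–Glicksberg theorem [17] says that any such self-map of a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point. So asynchronous states exist. None is silent, because $\gamma>0$.

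**The size-biased trace.** For a law of rate $\nu>0$, define $X$ by $\mathbb E\psi(X)=\mathbb E[u(0)\psi(u(0))]/\nu$. Stationarity of $\int_0^{u(t)}\psi$ gives

$$\nu\,\mathbb E\psi(X)=\mathbb E\sum_{t\in N\cap(0,1]}\int_{u(t-)}^{u(t-)+1}\psi(x)\,dx .$$

Hence $X$ has a density and stochastically dominates the uniform law on $[0,1]$. The upward variation of $u\wedge x$ on $(0,1]$ is at most $2x$, so also

$$\nu\,\mathbb P(X\le x)\le2x\,\mathbb P\big(N\cap(0,1]\neq\emptyset\big). \tag{4}$$

**The free potential.** Let $\nu$ be the input rate, and let $\hat u$ and $\hat\nu$ be the output trace and rate. Put

$$W=\gamma+\kappa\sum_{\rm exc}u_j-g\kappa\sum_{\rm inh}u_j,\qquad W^*(t)=\max\{W(t),W(t-)\}.$$

Almost surely, no two inputs spike simultaneously. Under (R3) it follows that output gaps are strictly larger than $r$. All input laws used below share this property.

**Lemma 1.** *Suppose $2\kappa+(1+\gamma)r<1$ and, under (R3), that input gaps exceed $r$. There is a stationary process $\zeta\ge0$, with $e^t\zeta(t)$ nondecreasing and $\mathbb E\zeta\le cr(C^2\nu^2+\hat\nu)$, such that*

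$$W^*(t)\le d_+\hat u(t)+\zeta(t)\quad\text{for all }t, \tag{5}$$
$$W^*(t)\ge d_-\hat u(t-)-\zeta(t)\quad\text{at output spikes}, \tag{6}$$
$$\hat u\le1+\gamma+\kappa\sum_{\rm exc}u_j . \tag{7}$$

*Proof.* Call an input spike *crowded* if a different input has a spike within distance $r$. By independence, crowded spikes have rate at most $2r(C\nu)^2$. Let $u_{cr}$ be their trace, and take $\zeta=c(u_{cr}+r\hat u)$ with $c$ large. We estimate $V$ and $D=W-V$.

Under (R1) and (R2), the process $\tilde V=V-\kappa u_{cr}$ jumps upward only at uncrowded spikes. A closed refractory interval contains at most two of these, including the trigger. If $\tilde V\le0$ before the interval, then after the reset

$$\tilde V\le-1+2\kappa+(1+\gamma)r<0$$

throughout it. Otherwise the interval lowers $\tilde V_+$ by a fixed amount or to zero. Outside refractory intervals, $\tilde V\le V\le0$. Since $\tilde V$ is bounded, induction gives $V\le\kappa u_{cr}$ once the events at any given time have been processed.

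Under (R1), $D=\hat u$. Under (R2), $D$ is the exponentially discounted sum of the drops at resets. A drop lies in $[1,1+\kappa]$, unless the spike was postponed to the end of a refractory period. In that case it exceeds $1$ by at most $\kappa$ times the number of crowded spikes in that period.

Under (R3), $V\le0$ once events have been processed. Here $D$ is the discounted sum of the drops, the discarded inputs, and a term $(1+\gamma)\,dt$ during refractory periods. If a closed refractory interval contains at most one input spike, its drop and discarded input sum to a number in $[1-g\kappa,1+\kappa]$. Otherwise all its input spikes are crowded. The $dt$ term and the discounting within such an interval contribute $O(r)$ per spike.

In every case, $d_-\hat u-\zeta/2\le D\le d_+\hat u+\zeta/2$, and the same holds just before a reset with $\hat u(t-)$. Together with $V\le\zeta/2$ this gives (5). Together with $V\ge0$ at firing it gives (6).

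Finally, $\gamma+\kappa\sum_{\rm exc}u_j-V$ is a discounted sum of nonnegative terms, which include a drop of at least $1$ for each output spike. Thus $\hat u(t-)\le\gamma+\kappa\sum_{\rm exc}u_j(t)$ at output spikes, and (7) follows. ∎

### Activity near threshold at large in-degree

We treat both regimes together. Let $R$ be the law of a periodic train with period $\sqrt C$ and uniform phase. Consider solutions of

$$P=\lambda Q+(1-\lambda)R,\qquad Q\in\mathcal T(P),\quad 0\le\lambda\le1 . \tag{8}$$

They all have $\nu>0$. Call a sequence of solutions *admissible* if

$$C\to\infty,\qquad r\to0,\qquad C^2\nu r\to0,\qquad\hat\nu\le2\nu,$$

and if either $\lambda=1$ throughout or the laws of $X$ are tight.

Fix an admissible sequence. We pass to subsequences freely. If the medians of $X$ are bounded, set $\ell=1$ and $a=1$. Otherwise let $\ell\to\infty$ be the median, and set $a=0$. A bar denotes division by $\ell$. Put

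$$\varepsilon=\nu/\ell,\qquad h_\delta(y)=\mathbb P\Big(\sup_{[0,\delta]}\bar W>y\Big).$$

Lemma 1 gives

$$\mathbb E\sup_{[0,1]}\zeta=o(\nu),\qquad\mathbb E\sup_{[0,1]}W_+\le c\nu,\qquad h_1(y)\le c\varepsilon/y\quad(y>0). \tag{9}$$

**Lemma 2.** *We have $C\varepsilon\to\infty$ and $\varepsilon\to0$.*

*Proof.* Let $Y_j=u_j(0)/(C\nu)$ and $Y=\sum_{\rm exc}Y_j$. The variable $g\sum_{\rm inh}Y_j$ is independent of $Y$, and is at most $2g$ with probability at least $1/2$. So (9) gives $\mathbb E(Y-2g)_+\le c/C$.

It follows that $C\,\mathbb P(Y_1>\eta)\to0$ for every $\eta>0$. Otherwise, along a subsequence, more than $(2g+1)/\eta$ terms of $Y$ would exceed $\eta$ with probability bounded below. Superadditivity of $x\mapsto(x-2g)_+$ also gives $C\,\mathbb E(Y_1-2g)_+\to0$. Therefore

$$\mathbb P(X>\eta C\nu)=C\,\mathbb E[Y_1;Y_1>\eta]\to0 .$$

This implies $C\nu\to\infty$ and $\ell/(C\nu)\to0$, which is the first claim.

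Truncating each $Y_j$ at $\eta$ changes the mean of $Y$ by $o(1)$ and leaves a variance of at most $\eta$. Thus $Y\to f$ in probability, and likewise $\sum_{\rm inh}Y_j\to1-f$. By monotonicity of $e^tu_j(t)$, the process $W/(C\nu)$ converges in probability to $\kappa(f-(1-f)g)<0$, uniformly on $[0,1]$. Hence $h_1(-2)\to0$.

Choose a fixed $x_0$ with $\mathbb P(\bar X\le x_0)\ge1/2$. By (4), (6) and (8),

$$\varepsilon/2\le2x_0\big(h_1(-2)+o(\varepsilon)+C^{-1/2}\big).$$

So $\varepsilon\to0$. ∎

Let $\bar X$ converge in law to $\xi\in[0,\infty]$. Define

$$F(y)=fe^y-(1-f)ge^{-gy},\qquad\Psi(\sigma)=\mathbb EF(\sigma\kappa\xi),\qquad s=\inf\{\sigma>0:\Psi(\sigma)>0\}.$$

The function $F$ increases from $F(0)<0$ to $\infty$. Since $\mathbb P(\xi\ge1/2)\ge1/2$, the number $s$ is finite.

**Lemma 3.** *For every $\sigma>s$, we have $h_1(y)\le c\varepsilon e^{-\sigma y}$ for all $y\le0$.*

*Proof.* Fix $\delta\le1$ and let $\mathcal E=\{\sup_{[0,\delta]}\bar W>y\}$. By exchangeability and (9),

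$$\kappa C\big(f\,\mathbb E[u_1(0);\mathcal E]-(1-f)g\,\mathbb E[u_C(0);\mathcal E]\big)=\mathbb E[W(0)-\gamma;\mathcal E]\le c\nu .$$

On $[0,\delta]$ we have $u_j\ge e^{-\delta}u_j(0)$. Removing one input changes the supremum by more than $\delta$ with probability at most $c\varepsilon$. Put $Y=e^{-\delta}(\bar X\wedge L)$, condition on the distinguished input, and divide by $\kappa C\nu$. Since $1/C=o(\varepsilon)$, we obtain

$$f\,\mathbb Eh_\delta(y+\delta-\kappa Y)\le(1-f)g\,\mathbb Eh_\delta(y-\delta+g\kappa Y)+c\varepsilon .$$

Multiply by $e^{\sigma y}$ and integrate over $y\le1+\kappa L$. Let $Z=\int_{-\infty}^1e^{\sigma y}h_\delta(y)\,dy$. Arguments of $h_\delta$ above $1$ contribute at most $c\varepsilon$, by (9). Hence

$$\big(fe^{-\sigma\delta}\,\mathbb Ee^{\sigma\kappa Y}-(1-f)ge^{\sigma\delta}\,\mathbb Ee^{-\sigma g\kappa Y}\big)\,Z\le c\varepsilon .$$

Since $\Psi(\sigma)>0$, we can fix $L$ large and $\delta$ small so that the bracket stays above a positive constant. Monotonicity gives $h_\delta(y)\le\sigma Ze^{-\sigma y}$. Cover $[0,1]$ by intervals of length $\delta$ to conclude. ∎

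By (4), (6) and Lemma 3, $\mathbb P(\xi\le x)\le cx$ when $\lambda=1$. The same bound is immediate when $\ell=1$. So $\xi>0$ almost surely, and $\xi$ has positive mass in $(0,\infty)$.

**Exchanging inputs.** Fix compact intervals $I_1,I_2$. Let $\mathbf S=(\sup_{I_1}\bar W,\sup_{I_2}\bar W)$ and $p(\mathbf y)=\mathbb P(\mathbf S>\mathbf y)/\varepsilon$. Inequalities and addition of scalars are meant coordinatewise. By Lemma 3, $p(\mathbf y)$ is bounded for each $\mathbf y$.

Call $\mathbf x\in[0,\infty)^2$ *$\eta$-available* if the class of traces

$$\{\,|\bar u-x_i|\le\eta\text{ on }I_i,\ i=1,2\,\}$$

has $P$-probability at least $c\varepsilon$ for some $c>0$. The zero vector is always available.

**Lemma 4.** *Let $\mathbf x,\mathbf x'$ be $\eta$-available, with disjoint classes. For fixed $k\ge1$ and $\mathbf y$, put $\mathbf v=k\kappa(\mathbf x-\mathbf x')$. Then*

$$p(\mathbf y)^2\le p(\mathbf y+\mathbf v-5k\eta)\;p(\mathbf y-\mathbf v-5k\eta)+o(1).$$

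*Proof.* Let $\mathbf S^\circ\le\mathbf S$ be obtained by removing $2k$ excitatory inputs. Their largest total contribution $Y$ to $\bar W$ on $I_1\cup I_2$ is independent of $\mathbf S^\circ$ and has mean at most $c\varepsilon$. For any $L$,

$$\mathbb P(\mathbf S>\mathbf y,\ Y>k\eta)\le\mathbb P(Y>L)+\mathbb P(Y>k\eta)\,\mathbb P(\mathbf S>\mathbf y-L)\le c\varepsilon/L+o(\varepsilon).$$

Therefore $\mathbb P(\mathbf S^\circ>\mathbf y-k\eta)\ge\varepsilon(p(\mathbf y)-o(1))$.

Let $K,K'$ count the excitatory inputs in the two classes. Their means $m,m'$ tend to infinity, by Lemma 2. Write $(K)_k$ for a falling factorial, and let

$$\mathcal E=\{\mathbf S>\mathbf y+k\kappa(\mathbf x+\mathbf x')-3k\eta\}.$$

Conditioning $k$ inputs to lie in each class gives

$$\mathbb E[(K)_k(K')_k;\mathcal E]\ge(mm')^k\,\varepsilon\,\big(p(\mathbf y)-o(1)\big).$$

The square $(K)_k^2$ equals $(K)_{2k}$ plus a fixed combination of lower falling factorials. By Lemma 3, the lower terms contribute $O(m^{2k-1}\varepsilon)$ on $\mathcal E$. Conditioning $2k$ inputs to lie in the first class then gives

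$$\mathbb E[(K)_k^2;\mathcal E]\le m^{2k}\,\varepsilon\,\big(p(\mathbf y-\mathbf v-5k\eta)+o(1)\big).$$

The same holds for $K'$, with $+\mathbf v$. The Cauchy–Schwarz inequality completes the proof. ∎

**The limiting picture.** Write $\lfloor x\rfloor_b=b\lfloor x/b\rfloor$ for $b>0$, and $\lfloor x\rfloor_0=x$.

**Proposition 5.** *Along a subsequence, there is a function $H\ge0$ with $H(y)\le c\liminf h_1(y)/\varepsilon$. Either $H\equiv0$, or $H$ is positive and log-convex and $e^{sy}H(y)$ is nondecreasing. There is also an integrable function $G$ on $[0,\infty)$ with*

$$G(x)=G(\lfloor x\rfloor_a),\qquad H(d_+\lfloor x\rfloor_a)\le G(x)\le H(d_-\lfloor x\rfloor_a), \tag{10}$$

*such that the following hold.*

- *If $a=0$, then $H\not\equiv0$, and $\xi$ stochastically dominates the law of density $G/\int G$.*
- *If $a=1$, then $Q/\varepsilon$ converges vaguely, on non-empty trains, to a stationary measure on single instantaneous bursts. Bursts of size greater than $x$ have intensity $G(x)$. On $(0,\infty)$, the variable $\xi$ has density $(\lim\lambda)\,G+\rho\mathbf 1_{[0,1]}$, where $\rho=\lim(1-\lambda)C^{-1/2}/\nu$.*

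*Proof.* **Step 1: a limit measure.** Upper semicontinuous functions $\mathbb R\to[-\infty,\infty]$ form a compact metrizable space [15]. In it, $w_k\to w$ means that $\limsup\sup_Kw_k\le\sup_Kw$ for compact $K$, and $\liminf\sup_Uw_k\ge\sup_Uw$ for open $U$. For traces, this is convergence at continuity points.

Consider $\varepsilon^{-1}$ times the law of $(\hat u/\ell,W^*/\ell)$, with the point $(0,-\infty)$ removed. By Lemma 3 and Markov's inequality, these measures are bounded on compact sets. Let $\mathbb M$ be a vague limit. It is a stationary measure on pairs $(u,w)$, with $\int u(0)\,d\mathbb M\le2$. So almost every $u$ is finite, is continuous at any given time, and satisfies $e^tu(t)\to0$ as $t\to-\infty$.

Let $\Lambda$ be the corresponding limit for nonzero input traces. By (8), it is $\lim\lambda$ times the $u$-marginal of $\mathbb M$, plus, if $a=1$, single spikes of intensity $\rho$. The law of $\xi$ on $(0,\infty)$ is $x\,\Lambda(u(0)\in dx)$. In particular $\Lambda\neq0$.

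After discarding events of probability $o(\varepsilon)$, we may assume that $\zeta/\ell\to0$ locally uniformly. Then (5) and (6) give, $\mathbb M$-almost everywhere,

$$w\le d_+u,\qquad w(t)\ge d_-(u(t)-a)\ \text{ at points of increase of }e^tu(t). \tag{11}$$

For the second bound, take continuity points $t_1<t<t_2$ and apply (6) to the last spike in $(t_1,t_2]$. This gives $\sup_{[t_1,t_2]}w\ge d_-(u(t_2)-a)$. Then shrink the interval. If $a=1$, the function $u$ is the trace of an integer-valued measure.

Put $H_\delta(y)=\mathbb M(\sup_{[0,\delta]}w>y)$. The endpoints of the interval do not matter. For instance, the event $\{w(0)>y\ge\sup_{(0,\delta)}w\}$ has uncountably many disjoint translates, so it is null. Hence

$$H_\delta(y)\le\liminf h_\delta(y)/\varepsilon\le\limsup h_\delta(y)/\varepsilon\le H_\delta(y-). \tag{12}$$

**Step 2: the times of visits to threshold.** Let

$$\Gamma=\{t:\ u(t)=u(0)\ \ \Lambda\text{-a.e.}\}.$$

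By stationarity, $\Gamma$ is a subgroup of $\mathbb R$. It is closed, because $\int|u(t)-u(0)|\,d\Lambda\le2|t|$. We claim that, $\mathbb M$-almost everywhere, the set $\{w>-\infty\}$ lies in a single coset of $\Gamma$.

Suppose $t_1-t_2\notin\Gamma$. The variables $u(t_1)$ and $u(t_2)$ have the same distribution under $\Lambda$, with finite tails. So for some $x>0$, both sets

$$\{u(t_1)>x>u(t_2)\},\qquad\{u(t_1)<x<u(t_2)\}$$

have positive measure. In each, choose an element of the support of $\Lambda$ that is continuous at $t_1$ and $t_2$. Let $\mathbf x,\mathbf x'$ be their values at these times. Choose $\eta>0$ with $\kappa(x_1-x_1')\ge6\eta$ and $\kappa(x_2'-x_2)\ge6\eta$.

For small intervals $I_i$ centered at $t_i$, both vectors are $\eta$-available. Indeed, by monotonicity, all traces near a chosen element lie in its class. Lemma 4 and (9) give, for large $k$,

$$\limsup p(y,y)\le\frac c{y+k\eta}.$$

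Letting $k\to\infty$ shows that $p(y,y)\to0$ for every $y$. Countably many of the open rectangles $I_1^\circ\times I_2^\circ$ cover $\{t_1-t_2\notin\Gamma\}$, which proves the claim.

**Step 3: log-convexity.** Suppose first that $\Gamma\neq\mathbb R$. By Step 2, $H_\delta$ is additive in $\delta$ for small $\delta$. So $H_\delta=\delta H$, where $H(y)$ is the intensity of the isolated points at which $w>y$.

By (11), $\Lambda$-almost every trace decays exponentially between isolated jumps. Its values at continuity points therefore fill an interval. By stationarity, for any two such values $x\ne x'$ and any $\eta$, the vectors $(x,x)$ and $(x',x')$ are $\eta$-available on $I_1=I_2=[0,\delta]$ once $\delta$ is small. Apply Lemma 4 with $k=1$ at level $y+6\eta$, use (12), and let $\eta\to0$. For all small $v>0$ we obtain

$$H(y)^2\le H(y-v)\,H(y+v)\qquad\text{for all }y. \tag{13}$$

Suppose next that $\Gamma=\mathbb R$. Then traces are constant, which forces $a=0$ and hence $\lambda=1$. Put $H=H_1$. By (11), $d_-u\le w\le d_+u$ when $u>0$, and $w\le0$ when $u=0$. Comparing a constant $x$ in the support of $\Lambda$ with the zero vector gives (13) for $v=\kappa x$.

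These constants $x$ accumulate at $0$. To see this, suppose that their infimum $x_*$ is positive. Then $H$ is constant and positive on $(0,d_-x_*)$, and this interval is longer than the step $\kappa x_*$. Iterating (13) with that step shows that $H$ does not tend to zero. This contradicts (9).

In both cases $H$ is nonincreasing and satisfies (13) for arbitrarily small $v$. So it is either zero or positive and log-convex. In the second case, Lemma 3 shows that the limiting slope of $\log H$ at $-\infty$ is at least $-s$. Thus $e^{sy}H(y)$ is nondecreasing. Also $H$ tends to zero, and so it is strictly decreasing.

**Step 4: the law of $\xi$.** There are three cases.

If $\Gamma=\{0\}$, a nonzero $u$ has a single jump, of size $A$. By (11), the value of $w$ there lies in $[d_-(A-a),d_+A]$. If $u=0$, then $w\le0$. Let $G(x)$ be the intensity of jumps with $A>x$. These bounds give (10), since $A$ is an integer when $a=1$. The identity

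$$\int_0^\infty Ae^{-t}\psi(Ae^{-t})\,dt=\int_0^A\psi(x)\,dx$$

shows that $x\,\mathbb M(u(0)\in dx)=G(x)\,dx$. This gives the stated conclusions.

If $\Gamma=T\mathbb Z$ with $T>0$, then $\Lambda$ contains no single spikes, so $\lim\lambda>0$. A nonzero $u$ then decays from some $A$ to $Ae^{-T}$ in each period.

This case cannot occur when $a=1$. We would have $A(1-e^{-T})\ge1$, and (11) would make $H$ constant and positive on $(0,d_-/(e^T-1))$. So $a=0$, and (10) holds for the intensity $G(x)$ of maxima with $A>x$.

The finite part of $\xi$ is now obtained by drawing $A$ with weight $A\,|dG(A)|$, and then a uniform point of $[Ae^{-T},A]$. Drawing a uniform point of $[0,A]$ instead gives the density $G/\int G$. This proves the domination.

If $\Gamma=\mathbb R$, put $G(x)=\mathbb M(u(0)>x)$. Then (10) follows from Step 3. The finite part of $\xi$ has law proportional to $A\,|dG(A)|$, and the same comparison applies. ∎

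### Second critical coupling $J_D$

The definition (1) is equivalent to

$$\int_0^\infty F(y)e^{-n_Dy}\,dy=\frac f{n_D-1}-\frac{(1-f)g}{n_D+g}=0 .$$

The zero $y_0$ of $F$ satisfies $e^{(1+g)y_0}=(n_D+g)/(n_D-1)$. Hence $y_0\le1/(n_D-1)$.

**Lemma 6.** *Let $b\ge0$. Suppose $G(y)=G(\lfloor y\rfloor_b)$ and $\mathsf H(n_+\lfloor y\rfloor_b)\le G(y)\le\mathsf H(n_-\lfloor y\rfloor_b)$ for $y\ge0$.*

1. *If $n_++\Delta<n_D$ and $e^y\mathsf H(y)$ is positive and nondecreasing, then $\int_0^\infty FG>0$.*
2. *If $n_--\Delta/2>n_D$ and $\mathsf H(y)=e^{-y}$, then $\int_0^\infty FG<0$, provided $b$ is below a positive constant that does not depend on $G$.*

*Proof.* (1) Let $\tilde F(y)\ge F(y)$ be the average of $F$ over $[y,y+b]$. It has the form $\alpha e^y-\alpha'e^{-gy}$, with a zero $\tilde y\le y_0$. The claim is immediate if $\tilde y\le0$, so assume $\tilde y>0$.

Let $m$ be $b$ times counting measure on $\{0,b,2b,\dots\}$, or Lebesgue measure if $b=0$. Then $\int FG=\int\tilde FG\,dm$. Put $Z_\pm=\int\tilde F_\pm e^{-n_Dy}\,dm$.

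The density proportional to $e^{-n_D\lfloor y\rfloor_b}$ has as its tail function the linear interpolation of $e^{-n_Dy}$. It therefore dominates the exponential law. Since $F$ is increasing, $Z_+\ge Z_-$.

Under the probability $\tilde F_-e^{-n_Dy}\,dm/Z_-$, the mean of $y$ is at most $\tilde y/3$. Indeed, by convexity of $\alpha'e^{-(g+1)y}-\alpha$, the weight is $(\tilde y-y)_+$ times a decreasing function. For the weight $(\tilde y-y)_+$ itself, the mean is $\tilde y/3$ if $b=0$. If $b>0$, with $j=\lfloor\tilde y/b\rfloor$, the bound follows from

$$\sum_{k=0}^j(\tilde y-kb)(\tilde y-3kb)=(j+1)\big[(\tilde y-jb)^2+jb^2/2\big]\ge0 .$$

Normalize $e^y\mathsf H(y)$ to equal $1$ at $n_-\tilde y$. On the support of $m$, we then have $G\ge e^{-n_+y}$ for $y\ge\tilde y$, and $G\le e^{-n_-y}$ for $y\le\tilde y$.

Put $t=(n_D-n_-)\tilde y\in(0,1]$. The hypothesis says that $(n_D-n_+)\tilde y>t/2$. Using convexity of the exponential for the negative part,

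$$\int FG>Z_+e^{t/2}-Z_-\Big(\frac23+\frac13e^t\Big)\ge0 .$$

The last inequality holds because $1\le e^{t/2}\le2$.

(2) Take $b=0$ first, so that $Z_+=Z_-=Z$. The same bound on the mean and Jensen's inequality give

$$\int F_+e^{-n_-y}\,dy-\int F_-e^{-n_+y}\,dy\le Z\big(e^{-(n_--n_D)y_0}-e^{-(n_+-n_D)y_0/3}\big)<0 .$$

By dominated convergence, the left side stays negative for small $b$ when $y$ is replaced by $\lfloor y\rfloor_b$ in the exponents. That quantity bounds $\int FG$ from above. ∎

**Proof of Theorem 1.** The upper bound is immediate. If the lower bound fails, there is a sequence of asynchronous states with $C\to\infty$, $r\to0$ and $C^2\nu r\to0$. It is admissible, with $\lambda=1$.

In both cases of Proposition 5, $H\not\equiv0$ and $\xi$ dominates the law of density $G/\int G$. Since $H$ tends to zero while $e^{sy}H(y)$ is nondecreasing, $s>0$. The definition of $s$ and monotone convergence give $\Psi(s)\le0$. Consequently

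$$\int_0^\infty F(s\kappa x)\,G(x)\,dx\le0 .$$

After the substitution $y=s\kappa x$, this contradicts Lemma 6(1) with $b=as\kappa$ and $\mathsf H=H(\cdot/s)$. ∎

### Construction of the bursting state

Assume $n_--\Delta/2>n_D$. For a non-silent law $P$, let $s(P)>0$ be the root of $\mathbb EF(\sigma\kappa X)=0$. Then $s(P)\le s_1$, where $s_1$ is the root for the uniform law on $[0,1]$.

Fix $s_0\in(0,s_1)$ so that Lemma 6(2) applies with $b=\kappa s_0$. Recall that $d_->2\kappa$, and put

$$B=1+\frac{e^{2\kappa s_1}}{1-e^{-(d_--2\kappa)s_0}},\qquad\mathcal O=\big\{P:\ \nu>0,\ s(P)>s_0,\ \mathbb Ee^{2\kappa s(P)X}<B\big\}.$$

The set $\mathcal O$ is open in $\mathcal P$, because $u(0)$ is bounded and almost surely continuous on $\Omega$. It contains $R$ for large $C$.

**Lemma 7.** *Consider solutions of (8) with $P\in\overline{\mathcal O}$, $C\to\infty$ and $r\le e^{-C^2}$. Some subsequence is admissible with $\ell=1$, satisfies $H(y)=H(0)e^{-sy}$, and lies in $\mathcal O$.*

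*Proof.* **Step 1: admissibility.** We have $s(P)\in[s_0,s_1]$ and $\mathbb Ee^{2\kappa s(P)X}\le B$. So $X$ is tight, and $\nu\le\mathbb EX\le c$. In particular $C^2\nu r\to0$. Along a subsequence, $X\to\xi$ in law and $s(P)\to s$, with $\Psi(s)=0$ by uniform integrability. Put

$$\mathcal I=-\kappa\int_0^s\Psi(\sigma)\,d\sigma=\mathbb E\,\frac{1-fe^{s\kappa\xi}-(1-f)e^{-gs\kappa\xi}}{\xi}>0 . \tag{14}$$

Apply (6) to the last output spike in $(0,1]$. It shows that the number of spikes in this interval is at most $c\big((1+\sup W)_++\sup\zeta\big)$. Moreover,

$$\sup_{[0,\delta]}W\le\gamma+\kappa e^\delta\sum_{\rm exc}u_j(\delta)-g\kappa e^{-\delta}\sum_{\rm inh}u_j(0),\qquad\mathbb Ee^{\theta u}=1+\nu\,\mathbb E\frac{e^{\theta X}-1}X .$$

Take the exponential moment of order $s$, with $\delta$ small. For every $\eta>0$ this gives

$$\hat\nu\le c\,e^{-(\mathcal I-\eta)C\nu}+o(\nu). \tag{15}$$

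If $\lambda\ge1/2$, then (8) gives $\hat\nu\le2\nu$. If $\lambda<1/2$, then $\nu\ge C^{-1/2}/2$, and (15) gives $\hat\nu=o(\nu)$. So the sequence is admissible, with $\varepsilon=\nu$.

**Step 2: decay above threshold.** Fix $0<\sigma<s$. If $\sup_{[0,\delta]}W>y\ge\gamma$, then

$$e^\delta\sum_{\rm exc}u_j(\delta)\ge g\sum_{\rm inh}u_j(0).$$

Take expectations on this event and condition on one input. Removing an excitatory input lowers $W$, and removing an inhibitory one raises it. Hence

$$(1-f)g\,\mathbb Eh_\delta(y+g\kappa X^*)\le fe^\delta\,\mathbb Eh_\delta(y-\kappa e^\delta X). \tag{16}$$

Here $X^*$ is $e^\delta u(\delta)$ under the law biased by $u(0)$. We have $X^*\ge X$ and $\mathbb E[X^*-X;X\le L]\le L(e^\delta-1)$. So $X^*-X\to0$ in probability as $\delta\to0$, uniformly in $C$.

Let $Z=\int_\gamma^\infty e^{\sigma y}h_\delta(y)\,dy$, which is finite because $W$ is bounded. For $x\ge0$, Eq. (9) and Lemma 3 give respectively

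$$\int_\gamma^\infty e^{\sigma y}h_\delta(y+x)\,dy\ge e^{-\sigma x}Z-c\nu,\qquad\int_\gamma^\infty e^{\sigma y}h_\delta(y-x)\,dy\le e^{\sigma x}Z+c\nu e^{3sx/2}.$$

For $e^\delta<4/3$, integrating (16) and using the moment bound $B$ yields

$$\big((1-f)g\,\mathbb Ee^{-\sigma g\kappa X^*}-fe^\delta\,\mathbb Ee^{\sigma\kappa e^\delta X}\big)\,Z\le c\nu .$$

Since $\Psi(\sigma)<0$, the bracket stays above a positive constant when $\delta$ is small. Thus

$$h_1(y)\le c\nu e^{-\sigma y}\qquad(y\ge0).$$

This holds for every $\sigma<s$. With Proposition 5, it forces $H(y)=H(0)e^{-sy}$.

**Step 3: the tail of the output trace.** On $\{\zeta(0)\le1\}$, apply (6) to the last spike before time $0$. It gives $d_-\hat u(0)\le2+\sup_{t\le0}e^tW^*_+(t)$. This supremum exceeds $y\ge1$ with probability at most $\sum_{k\ge0}h_1(e^ky)\le c\nu e^{-\sigma y}$.

The event $\{\zeta(0)>1\}$ has probability at most $cC^2r$. By (7), $\mathbb Ee^{2s(P)\hat u(0)}\le e^{cC}$. The Cauchy–Schwarz inequality gives

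$$\mathbb P(\zeta(0)>1,\ \hat u(0)>x)\le(cC^2re^{cC})^{1/2}e^{-s(P)x}\le\nu e^{-\sigma x}.$$

The last step uses $r\le e^{-C^2}$ and $C\nu\to\infty$. Altogether, for every $\sigma<s$,

$$\mathbb P(\hat u(0)>x)\le c\nu e^{-\sigma d_-x}\qquad(x\ge3/d_-). \tag{17}$$

**Step 4: strict inequalities.** Traces of law $R$ are less than $2$, so (17) also holds for input traces. Since $d_->2\kappa$, the variables $e^{2\kappa s(P)X}$ are uniformly integrable.

By Proposition 5 and Step 2, the law of $\xi$ is a mixture of the uniform law on $[0,1]$ and, if $H\not\equiv0$, the density $G/\int G$, where

$$e^{-sd_+\lfloor x\rfloor}\le G(x)/G(0)\le e^{-sd_-\lfloor x\rfloor}. \tag{18}$$

The density of $\xi$ is therefore at most $e^{-sd_-\lfloor x\rfloor}$. It follows that

$$\lim\mathbb Ee^{2\kappa s(P)X}=\mathbb Ee^{2\kappa s\xi}\le B-1 .$$

If $s=s_0$, both components of the mixture give $F(s\kappa\xi)$ a negative mean. For the first this is because $s_0<s_1$, and for the second it is Lemma 6(2). That contradicts $\Psi(s)=0$. So $s>s_0$, and $P\in\mathcal O$ for large $C$. ∎

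**Proof of Theorem 2.** By Lemma 7, for large $C$ and all $r\le e^{-C^2}$, no solution of (8) lies on the boundary of $\mathcal O$. The solutions in $\overline{\mathcal O}$ thus form a compact subset $\Sigma$ of $\mathcal O$.

Choose a continuous function $\chi:\mathcal P\to[0,1]$ that equals $1$ on $\Sigma$ and $0$ outside $\mathcal O$. By [17], the map

$$P\mapsto\chi(P)\,\mathcal T(P)+(1-\chi(P))\,R$$

has a fixed point. This point lies in $\mathcal O$, since otherwise it would equal $R\in\mathcal O$. It therefore lies in $\Sigma$, where $\chi=1$. So it is an asynchronous state.

Now take any sequence of these states with $C\to\infty$, and apply Lemma 7 with $\lambda=1$. Proposition 5 and (18) give the convergence to bursts and the bounds (2), with $q=e^{-s}$.

It remains to find the rate. For $0\le\sigma<2s$,

$$\frac1{C\nu}\log\mathbb Ee^{\sigma W(0)}\to\kappa\int_0^\sigma\Psi .$$

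Under the law tilted by $e^{\sigma W(0)}$, with $\sigma$ slightly above $s$, the variable $W(0)/(C\nu)$ therefore converges in probability to $\kappa\Psi(\sigma)>0$. Undoing the tilt and letting $\sigma\downarrow s$ gives

$$\mathbb P(W(0)>1)\ge e^{-(\mathcal I+o(1))C\nu}.$$

By (9), the left side is at most $c\nu$. Combined with (15), this gives $\log(1/\nu)\sim\mathcal IC\nu$. Since $C\nu\to\infty$, we conclude that $C\nu\sim(\log C)/\mathcal I$.

Thus every sequence has a subsequence along which $C\nu/\log C$ has a positive finite limit. This gives the uniform constants $c_1,c_2$. ∎

**Proof of Theorem 3.** Under (R1), $d_\pm=1$. Along any of the subsequences above, $\mathbb P(A>k)=q^k$, and $\xi$ has density $(1-q)q^{\lfloor x\rfloor}$. Put $z=s\kappa/2$, so that $q=e^{-2nz}$. The equation $\Psi(s)=0$ reads

$$f\,\frac{e^{2z}-1}{1-qe^{2z}}=(1-f)\,\frac{1-e^{-2gz}}{1-qe^{-2gz}},$$

which is Eq. (3).

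For uniqueness, let

$$\mathcal R(z)=\frac{\sinh(z)\sinh((n+g)z)}{\sinh(gz)\sinh((n-1)z)},\qquad\varphi(x)=x\coth x .$$

The function $\varphi$ is convex and strictly increasing on $[0,\infty)$. Hence

$$\varphi(z)+\varphi((n+g)z)>\varphi(0)+\varphi((n+g-1)z)\ge\varphi(gz)+\varphi((n-1)z).$$

This says that $z(\log\mathcal R)'>0$. So $\mathcal R$ increases from $(n+g)/(g(n-1))$ to $\infty$. The equation $\mathcal R(z)=(1-f)/f$ thus has a positive root exactly when $n>n_D$, and that root is unique. All subsequential limits therefore agree, and (14) gives the stated value of $\mathcal I$.

The spike count in $[0,T]$ is at most $e^Tu(T)$. By (17), its first two moments divided by $\nu$ converge to those of the limiting burst measure. Since $\nu\to0$, the Fano factor tends to

$$\frac{\mathbb EA^2}{\mathbb EA}=\frac{1+q}{1-q}=\coth(nz).$$

Finally, as $n\downarrow n_D$ the root tends to zero, and

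$$\log\frac{\mathcal R(z)}{\mathcal R(0)}\sim\frac{n(g+1)}3z^2,\qquad\log\frac{1-f}{f\,\mathcal R(0)}\sim\frac{(g+1)(n-n_D)}{(n_D-1)(n_D+g)} .$$

Equating these and using $\coth(nz)\sim1/(nz)$ gives the last claim. ∎
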